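\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Boosted Least-Squares Trees with Interactions\\ Are Asymptotically Normal at Most Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a central limit theorem, centered at the true regression function, for boosted trees whose splits and leaf values are all fitted to the residuals of the full sample. It covers Boulevard and ordinary gradient boosting with a small learning rate, and uses no honesty, subsampling or randomized splitting. The trees may have any fixed depth of at least two. They are found by exhaustive least-squares search, with either a ridge penalty on the leaves or a minimal leaf volume. We assume that the regression function is a mixture of leaf indicators with finite total weight and that the ensemble undersmooths. Normality then holds at all but a vanishing fraction of the test points in the region where the trees can split freely. A fixed number of runs on simulated noise yields asymptotically exact confidence intervals. For Boulevard their width can be $n^{-1/3}$ up to logarithms in any fixed dimension.
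\end{abstract}

\section{Introduction}

This paper studies the sampling distribution of gradient boosted trees (GBT) \cite{friedman} when the trees are learned from the responses. Zhou and Hooker \cite{zh} proved a central limit theorem for an averaged form of boosting, which they named Boulevard. Their theorem requires tree structures that are independent of the responses (\emph{structure-value isolation}) and are drawn from one distribution throughout the run (\emph{non-adaptivity}). The ensemble then converges to a kernel ridge regression, and normality follows because the prediction is linear in the errors. They left open what happens when the residuals choose the trees.

Later work retains some restriction on that choice. Fang, Tan and Hooker \cite{fth} add dropout and parallel training, and Fang et al.\ \cite{ebm} treat additive models, under the same two conditions. Ustimenko et al.\ \cite{ubp} relate boosting with randomly perturbed split scores to Gaussian process regression. Dombry and Duchamps \cite{dd} prove a functional central limit theorem for infinitesimal boosting with softmax splits. It holds over bounded training times and is centered at the population boosting path.

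Here each tree is simply the best one for the current residuals. We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\R$, where $d$ is fixed and $Y=f(X)+\epsilon$. We assume:
\begin{enumerate}[(M1)]
\item $X$ has a continuous density $\mu$ with $0<c_1\le\mu\le c_2$.
\item $f=\int 1_A\,m(dA)$ for a finite signed measure $m$ on the possible leaves $A$.
\item $\epsilon$ is independent of $X$, centered and sub-Gaussian, with variance $\sigma_\epsilon^2>0$.
\end{enumerate}
If all trees of depth $s$ are allowed, (M2) describes, up to null sets, the functions of bounded Hardy--Krause variation with interactions of order at most $s$ \cite{kg}.

\begin{algorithm}[Boosting with least-squares trees]\label{alg}\leavevmode
\begin{itemize}
\item Set $\hat f_0=0$.
\item For $b=1,\dots,B$, let $t_b$ be the tree that best fits all $n$ residuals $y_i-\hat f_{b-1}(x_i)$, as defined in Section \ref{sec:trees}.
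\item Update by one of the rules
\[
\text{Boulevard: }\ \hat f_b=\frac{b-1}{b}\hat f_{b-1}+\frac{\lambda}{b}t_b,
\qquad
\text{GBT: }\ \hat f_b=\hat f_{b-1}+\nu t_b .
\]
\item Return $\hat f=\frac{1+\lambda}{\lambda}\hat f_B$ for Boulevard and $\hat f=\hat f_B$ for GBT.
\end{itemize}
\end{algorithm}

For GBT we write $\lambda=\nu B$, so that $\lambda$ is the total weight of the trees in both cases. In \cite{zh} the weight is fixed and the trees grow with $n$. We fix the size of the trees and let the weight grow. For some fixed $0<\delta<1/2$ we consider two regimes:
\begin{enumerate}[(R1)]
\item Boulevard, run to convergence, with $n^{2/3}\le\lambda\le n^{2-\delta}$.
\item GBT with $\nu\le1/\log n$ and $n^{1+\delta}\le\lambda\le n^{2-\delta}$.
\end{enumerate}
Under (M1)--(M3), the tree conditions of Section \ref{sec:trees}, and either regime, our results are as follows.
\begin{enumerate}
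\item Reduction to noise. Up to a negligible term, the error $\hat f-f$ is an odd Lipschitz function of the noise.
\item Asymptotic normality. There is a scale $\sigma_n(x)$ such that $(\hat f(x)-f(x))/\sigma_n(x)$ is asymptotically $N(0,1)$ at all but a vanishing fraction of the points $x$ in the region where the trees can split freely. If all trees of a given depth are allowed, this region is the whole cube.
\item Confidence intervals. Running the algorithm a fixed number of times on pure noise gives asymptotically exact Student intervals for $f(x)$ at those points. Their width is $\lambda^{1/4}n^{-1/2}$ up to logarithms. At $\lambda=n^{2/3}$ this is the minimax $L^2$ rate for the Hardy--Krause class, again up to logarithms \cite{kg}.
\end{enumerate}

Univariate theory points the other way. The split of a least-squares stump has a non-normal limit \cite{by}, and so does total variation denoising \cite{tvd}, a penalized counterpart of boosted stumps. Interactions change the picture. With two or more covariates in a leaf, the error at $x$ collects contributions from boxes of about the same volume and of at least logarithmically many aspect ratios. Each contribution may be far from normal. However, one box crosses many boxes of a very different shape, and a Lipschitz map of Gaussian noise cannot tie it strongly to all of them. At a typical point the contributions are therefore weakly dependent, and their sum is close to normal. Theorem \ref{thm:clt} states this principle without reference to boosting. It needs no linear approximation of the estimator.

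The Boulevard limit is related to the highly adaptive lasso and to Hardy--Krause denoising, whose risk is studied in \cite{hal,fgs,kg}. Normality of spline versions of that lasso is studied in \cite{vdl}. Those estimators penalize the coefficients of single basis functions. Our results concern the boosting algorithms themselves, with trees that select several leaves jointly and weight them by their sizes.

Section 2 describes the trees and Section 3 the convergence of the two algorithms. Section 4 derives the limiting distribution and Section 5 the intervals. Section 6 discusses what is not covered, in particular top-down CART search. Proofs are in the Appendix.

\section{Adaptive Trees}\label{sec:trees}

\subsection{Tree Spaces}
Write $P_n$ for the empirical measure of the covariates, and $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_n$ for the inner product and norm of $L^2(P_n)$, which we identify with $\R^n$. We also write $\mu$ for the law of $X$ and $Y$ for the response vector.

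A tree space $Q$ is a collection of partitions of the cube into boxes, called leaves, with sides of the form $(a,b]$. Fix $\gamma\ge0$. Given a residual vector $r$ and $q\in Q$, the fitted tree and its gain are
\[
t=\sum_{A\in q}\frac{\ip{r}{1_A}}{P_n(A)+\gamma}\,1_A,
\qquad
G_q(r)=\sum_{A\in q}\frac{\ip{r}{1_A}^2}{P_n(A)+\gamma},
\]
with $0/0=0$. For $\gamma=0$ the leaf values are the usual means. For $\gamma>0$ they are the ridge values of XGBoost \cite{xgb} with penalty $n\gamma$. Algorithm \ref{alg} uses a partition of maximal gain, with ties broken by any measurable rule.

Neither $Q$ nor $\gamma$ depends on $n$. For some integer $s\ge2$ we require:
\begin{enumerate}[(T1)]
\item Bounded size. The number of leaves is bounded, and each leaf restricts at most $s$ coordinates.
\item Stable leaves. Either $\gamma>0$, or the leaf volumes are bounded away from zero.
\item Interactions. There are a set $S$ of $s$ coordinates and a nonempty open set $O\subset(0,1)^S$ such that $\{x:x_S\le t\}$ is a leaf of some tree for every $t\in O$.
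\end{enumerate}
The limit theorem holds on $\cX=\{x:x_S\in O\}$.

The main example is the space of all axis-aligned trees of depth at most $D$, with $\gamma>0$ and $s=\min(D,d)\ge2$. Here $\cX$ is the whole cube up to a null set. The same is true for oblivious trees. For plain leaf means, take $\gamma=0$ and keep the trees whose leaves have volume at least $a^s$, where $0<a<1/2$. Then $O=(a,1-a)^s$ works, although (M2) now forces $f$ to be constant in $x_j$ near $x_j=0$ and $x_j=1$. At fixed depth the search takes polynomial time. Exhaustive search over pairs of cuts is used in practice for pairwise interactions \cite{lou}.

\subsection{Trees as Subgradients}
Define
\[
N(r)=\max_{q\in Q}G_q(r)^{1/2}.
\]
This is a seminorm, and $N(r)\le\norm{r}_n$. The subdifferential $\partial(r)$ of $N^2/2$ at $r$ consists of the vectors $p$ satisfying
\begin{equation}\label{eq:sub}
\ip{p}{r}=N(r)^2,\qquad |\ip{p}{y}|\le N(r)N(y)\quad\text{for all }y .
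\end{equation}
For $p\in\partial(r)$ and $p'\in\partial(r')$ it follows that
\begin{equation}\label{eq:mono}
\norm{p}_n\le N(r),\qquad \ip{p-p'}{r-r'}\ge\big(N(r)-N(r')\big)^2 .
\end{equation}
For a tree $t=\sum_Av_A1_A$ put $c(t)=\sum_A(P_n(A)+\gamma)v_A^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\ip{t}{y}|\le c(t)^{1/2}N(y).
\end{equation}
The best tree for $r$ has $c(t)=\ip{t}{r}=N(r)^2$, so it belongs to $\partial(r)$. This fact takes the place of the kernel representation in \cite{zh}.

\section{Convergence}

\subsection{Two Nonexpansive Maps}
Let
\[
K_\lambda(z)=\min_y\big\{\norm{z-y}_n^2+\lambda N(y)^2\big\}.
\]
We attach to each algorithm a map $T$ from responses to residuals. For Boulevard, $Tz$ is the minimizer in $K_\lambda(z)$. For GBT, $Tz=\rho(\lambda)$, where $\rho$ is the gradient flow
\[
\rho'(u)\in-\partial(\rho(u)),\qquad \rho(0)=z .
\]
The flow exists and is unique, and $N(\rho(u))$ is nonincreasing \cite{brezis}. In both cases $h(z)=z-Tz$ denotes the fit.

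\begin{lemma}\label{lem:maps}
Both maps $T$ are odd, positively homogeneous and $1$-Lipschitz for $\norm{\cdot}_n$. For all $z,y,w$:
\begin{enumerate}[(i)]
\item $\norm{h(z)}_n^2\le4K_\lambda(z)$ and $\lambda N(Tz)^2\le K_\lambda(z)$;
\item $|\ip{h(z)}{y}|\le\sqrt{\lambda K_\lambda(z)}\,N(y)$;
\item $\norm{h(z+w)-h(z)}_n^2\le2\big(\sqrt{\lambda K_\lambda(z)}+\sqrt{\lambda K_\lambda(z+w)}\big)N(w)$.
\end{enumerate}
\end{lemma}

\subsection{Boulevard Convergence}
With least-squares trees, Boulevard is a generalized conditional gradient method \cite{bach}, and the usual argument for such methods applies. Write $r_b=Y-\hat f_b$ and
\[
C_b=\frac\lambda b\sum_{i\le b}c(t_i),\qquad
\Delta_b=\norm{r_b}_n^2+C_b-\norm{Y}_n^2+K_\lambda(Y).
\]

\begin{lemma}\label{lem:blv}
For every sample and every $\lambda>0$, Boulevard satisfies $\norm{r_b-TY}_n^2\le\Delta_b\to0$ as $b\to\infty$.
\end{lemma}

In (R1), running to convergence means using any $B$ with $\Delta_B\le1/n$. This $B$ may depend on the data, and all sufficiently large $B$ qualify.

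\subsection{Removing the Signal}
From here on we write
\[
\ell=\log n,\qquad \Omega=(\lambda\ell)^{1/2},\qquad R^2=\Omega\,\ell^{s-1},\qquad R_0^2=R^2\ell^{-1/20},
\]
so that $R^2/\lambda=\ell^s/\Omega$. The normalized noise vector and error function are
\[
z=\frac{\sqrt n}{\sigma_\epsilon}(\epsilon_1,\dots,\epsilon_n),\qquad
e=\frac{\sqrt n}{\sigma_\epsilon}(\hat f_B-f).
\]

\begin{theorem}\label{thm:signal}
Assume (M1)--(M3), (T1)--(T3), and (R1) or (R2). Then $\norm{h(z)}_n=O_p(R)$ and
\[
\norm{e-h(z)}_n^2=O_p(R^2\ell^{-1/2}).
\]
Moreover, $e$ is a signed mixture of leaf indicators with total absolute weight $O_p(\sqrt{n\lambda})$.
\end{theorem}

\section{Limiting Distribution}

We first express the error as a Lipschitz function of Gaussian noise with values in a space of Haar functions. We then show that any such function is nearly normal where its variance is large, and finally that the variance of boosting is large at most points.

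\subsection{Boxes of Many Shapes}
On $[0,1]$, a Haar function of level $i\ge0$ is supported on a dyadic interval of length $2^{-i}$. The constant function has level $-1$. A \emph{shape} is a vector $k\in\{-1,0,1,\dots\}^d$ with at most $s$ nonnegative entries. Its level is $|k|=\sum_jk_j^+$.

Let $\cH_J$ be the span of the tensor Haar functions $\phi_\alpha$ whose shapes have level at most $J$. They are orthonormal for Lebesgue measure, and $\dim\cH_J\le CJ^{s-1}2^J$. For almost every $x$, exactly one function of shape $k$ is nonzero at $x$. We denote its index by $\alpha(k,x)$; its value there is $\pm2^{|k|/2}$. Let $\Pi_J$ be the least-squares projection of $L^2(P_n)$ onto $\cH_J$.

\begin{lemma}\label{lem:rep}
Under the conditions of Theorem \ref{thm:signal}, take $2^J\asymp\Omega\ell^{1/5}$. On an enlarged probability space there is a vector $Z$, standard Gaussian in $L^2(P_n)$ given the covariates, such that $H=\Pi_Jh(Z)$ satisfies
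\[
\mu\{x:|e(x)-H(x)|>\eta R_0\}\xrightarrow{p}0\qquad\text{for every }\eta>0 .
\]
\end{lemma}

\subsection{Decay of Dependence between Shapes}
The next theorem involves no trees. We write $d_K(V)$ for the Kolmogorov distance between the law of $V$ and $N(0,1)$.

\begin{theorem}[Normality of Lipschitz Smoothers]\label{thm:clt}
Fix $d\ge s\ge2$ and $\Lambda,c>0$. For each $J$, let $H=\sum_\alpha h_\alpha\phi_\alpha$ be an odd $\Lambda$-Lipschitz function of a finite-dimensional standard Gaussian vector, with values in $\cH_J\subset L^2([0,1]^d)$. Put
\[
\omega(x)^2=\sum_\alpha\phi_\alpha(x)^2\,\E h_\alpha^2,
\qquad
\mathcal G_J=\{x:\omega(x)^2\ge c\,2^JJ^{s-5/4}\}.
\]
Then
\[
\int_{\mathcal G_J}d_K\big(H(x)/\omega(x)\big)\,dx\longrightarrow0\qquad\text{as }J\to\infty .
\]
\end{theorem}

One shape contributes at most $\Lambda^22^J$ to $\omega(x)^2$. The set $\mathcal G_J$ thus consists of points where many shapes contribute. For $s=1$ we always have $\omega^2=O(2^J)$, and no such averaging takes place.

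\subsection{Size of the Variance}
Now define $\omega$ from the function $H$ of Lemma \ref{lem:rep}, with expectations taken given the covariates. It depends on neither $f$ nor the law of the errors.

\begin{lemma}\label{lem:var}
Under the conditions of Theorem \ref{thm:signal},
\[
\int\omega^2\,dx=O_p(R^2),\qquad \mu\{x\in\cX:\omega(x)<R_0\}\xrightarrow{p}0 .
\]
\end{lemma}

The idea is that the gain of every tree can be small only if the noise has been fitted in most boxes of many different shapes. We certify this with a Riesz product, the device used by Temlyakov \cite{tem} to prove Talagrand's small ball inequality \cite{tal}. Our product has random signs and is controlled through its covariance. Bilyk, Neumayer and Ullrich \cite{bnu} use a related second moment argument in the small ball problem for the Brownian sheet.

\subsection{Asymptotic Normality}
Set $\sigma_n(x)=\sigma_\epsilon\omega(x)/\sqrt n$.

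\begin{theorem}[Asymptotic Normality for Adaptive Boosting]\label{thm:main}
Assume (M1)--(M3), (T1)--(T3), and (R1) or (R2). Let $W_n(x)=(\hat f(x)-f(x))/\sigma_n(x)$.
\begin{enumerate}[(i)]
\item Over repeated training samples, $W_n(x)$ is asymptotically normal at most points:
\[
\int_{\cX}d_K\big(W_n(x)\big)\,\mu(dx)\longrightarrow0 .
\]
\item For a single training sample, it is asymptotically normal across test points. With $\Phi$ the standard normal distribution function,
\[
\sup_u\left|\frac{\mu\{x\in\cX:W_n(x)\le u\}}{\mu(\cX)}-\Phi(u)\right|\xrightarrow{p}0 .
\]
\item With $v_n=\sigma_\epsilon^2\lambda^{1/2}\ell^{s-1/2}/n$, we have $\int\sigma_n^2\,d\mu=O_p(v_n)$. Also $\sigma_n^2\ge v_n\ell^{-1/20}$ on $\cX$ outside a set of measure $o_p(1)$.
\end{enumerate}
\end{theorem}

\section{Confidence Intervals}

The scale $\sigma_n$ has no closed form, but it can be simulated. Because the limit is normal, a fixed number of simulations suffices, as in Lam's cheap bootstrap \cite{lam}.

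\begin{algorithm}[Intervals from noise runs]\leavevmode
\begin{itemize}
\item Fit $\hat f$ and set $\hat\sigma^2=\|Y-\hat f\|_n^2$.
\item For $j=1,\dots,M$, run the same algorithm on the same covariates with fresh independent $N(0,1)$ responses. Call the result $g_j$.
\item With $t_{M,1-\alpha/2}$ the Student quantile, report
\[
I_n(x)=\hat f(x)\pm t_{M,1-\alpha/2}\;\hat\sigma\Big(\frac1M\sum_{j=1}^Mg_j(x)^2\Big)^{1/2}.
\]
\end{itemize}
\end{algorithm}

\begin{corollary}\label{cor:ci}
Under the conditions of Theorem \ref{thm:main}, for every fixed $M\ge1$ and $\alpha\in(0,1)$,
\[
\int_\cX\big|P\big(f(x)\in I_n(x)\big)-(1-\alpha)\big|\,\mu(dx)\to0,
\qquad
\frac{\mu\{x\in\cX:f(x)\in I_n(x)\}}{\mu(\cX)}\xrightarrow{p}1-\alpha .
\]
\end{corollary}

\section{Discussion}

For least-squares trees with interactions, neither structure-value isolation nor non-adaptivity is needed for a normal limit. Averaging the trees is not needed either. Its benefit in our analysis is the wider range of $\lambda$: Boulevard reaches intervals of width about $n^{-1/3}$, whereas for GBT we only get arbitrarily close to $n^{-1/4}$. The stronger lower bound on $\lambda$ in (R2) is used only to control the early phase in which GBT learns the signal.

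Several questions remain. The most important concerns top-down CART search. At depth two or more, the CART tree need not maximize the gain, so \eqref{eq:sub} can fail and our proof does not apply. Second, the theorem allows a vanishing set of exceptional points and does not certify any prescribed point. Third, (T2) excludes small leaves with unshrunken values. Finally, the number of shapes grows only as a power of $\log n$, so the normal approximation may improve slowly. We have not examined its accuracy in finite samples.

\appendix
\section{Proofs}

Constants $c,C$ do not depend on $n$ and may change from line to line. We repeatedly use Gaussian concentration: an odd real $\Lambda$-Lipschitz function of a standard Gaussian vector has mean zero and is sub-Gaussian with parameter $\Lambda$.

\subsection{Proof of Lemma \ref{lem:maps}}
Oddness and homogeneity follow from uniqueness, and the Lipschitz property follows from \eqref{eq:mono}.

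For Boulevard, (i) holds by definition. Also $h(z)=\lambda p$ with $p\in\partial(Tz)$, so \eqref{eq:sub} gives (ii). Write $h(z+w)=\lambda\tilde p$. By \eqref{eq:mono},
\[
\norm{\lambda\tilde p-\lambda p}_n^2=\lambda\ip{\tilde p-p}{w-(T(z+w)-Tz)}\le\lambda\ip{\tilde p-p}{w},
\]
and (iii) follows from (ii).

For the flow, write $\rho'=-p$. By \eqref{eq:sub}, $\frac{d}{du}\norm{\rho-y}_n^2\le N(y)^2-N(\rho)^2$. Taking for $y$ the minimizer in $K_\lambda(z)$ gives
\begin{equation}\label{eq:energy}
\norm{\rho(u)-y}_n^2+\int_0^uN(\rho)^2\le K_\lambda(z),\qquad u\le\lambda .
\end{equation}
This proves (i), since $N(\rho)$ is nonincreasing. It also proves (ii), since $h(z)=\int_0^\lambda p$. If $\tilde\rho$ is the flow started at $z+w$, then \eqref{eq:sub} and \eqref{eq:mono} give
\[
\tfrac{d}{du}\norm{\tilde\rho-w-\rho}_n^2\le2\big(N(\tilde\rho)+N(\rho)\big)N(w).
\]
Integrating and using \eqref{eq:energy} proves (iii). \qed

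\subsection{Proof of Lemma \ref{lem:blv}}
By \eqref{eq:cs}, $c(t)\ge2\ip{t}{y}-N(y)^2$ for every $y$. Hence
\begin{align*}
\norm{r_b}_n^2+C_b&\ge\norm{r_b}_n^2+2\ip{\hat f_b}{y}-\lambda N(y)^2\\
&=\norm{r_b-y}_n^2+\norm{Y}_n^2-\norm{Y-y}_n^2-\lambda N(y)^2 .
\end{align*}
The choice $y=TY$ shows that $\Delta_b\ge\norm{r_b-TY}_n^2$. Expanding one update,
\[
\Delta_{b+1}=\Delta_b+\frac{2\ip{r_b}{\hat f_b}-C_b-\lambda N(r_b)^2}{b+1}+\frac{\|\lambda t_{b+1}-\hat f_b\|_n^2}{(b+1)^2}.
\]
Since $2\ip{r_b}{\hat f_b}=\norm Y_n^2-\norm{Y-r_b}_n^2-\norm{r_b}_n^2$, the first numerator is at most $-\Delta_b$. Since $\norm{t_{b+1}}_n^2\le\norm{r_b}_n^2\le\Delta_b+\norm Y_n^2$, the second is at most $(\lambda+2)^2(\Delta_b+\norm Y_n^2)$. For large $b$ we thus have $\Delta_{b+1}\le(1-\frac1{2(b+1)})\Delta_b+O(b^{-2})$, and so $\Delta_b\to0$. \qed

\subsection{The Random Design}
\begin{lemma}\label{lem:design}
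With probability tending to one, the following hold for every leaf $A$ and every $J\ge1$ with $2^J\le n^{1-\delta/5}$.
\begin{enumerate}[(i)]
\item $P_n(A)+\gamma\ge c$.
\item $\big|\norm\psi_n^2-\int\psi^2d\mu\big|\le n^{-\delta/20}\int\psi^2d\mu$ for all $\psi\in\cH_J$.
\item There is $\psi_A\in\cH_J$ with $\int|1_A-\psi_A|^p\,d(\mu+P_n)\le C\ell^{s-1}2^{-J}$ for $p=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (T2) and the Glivenko--Cantelli theorem for boxes. Part (ii) is the matrix Chernoff inequality \cite{tropp}, applied with $\sum_\alpha\phi_\alpha(x)^2=\dim\cH_J\le C\ell^{s-1}n^{1-\delta/5}$.

For (iii), round the endpoints of $A$ to multiples of $2^{-J}$. This changes $A$ on at most $2s$ dyadic strips of width $2^{-J}$. By Bernstein's inequality, all such strips have mass at most $C2^{-J}$ under $\mu+P_n$.

Let $\psi_A$ be the Lebesgue projection of the rounded indicator onto $\cH_J$. The Haar expansion of that indicator involves at most $(J+1)^s$ shapes. Shape $k$ contributes at most $2^s$ terms, each bounded by one and supported on a set of volume $2^{-|k|}$. The remainder is therefore bounded by $C\ell^s$. Its $L^1$ norm and squared $L^2$ norm are at most $C\sum_{|k|>J}2^{-|k|}\le C\ell^{s-1}2^{-J}$. Bernstein's inequality and a union bound over the polynomially many rounded boxes transfer these bounds to $P_n$, because $n2^{-J}\ge n^{\delta/5}$.
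\end{proof}

From now on we condition on covariates with these properties. By (i) and (T1),
\begin{equation}\label{eq:sandwich}
c\max_A|\ip{y}{1_A}|\le N(y)\le C\max_A|\ip{y}{1_A}|,
\end{equation}
where the maximum is over all leaves.

Suppose that $y$ is a random vector for which every $\ip y\psi$ is centered and sub-Gaussian with parameter $C\norm\psi_n$. This holds for $z$, and for $Z$, $TZ$ and $h(Z)$ when $Z$ is standard Gaussian. We have $\ip{y-\Pi_Jy}{1_A}=\ip{y}{1_A-\Pi_J1_A}$, and the leaves cut out $O(n^{2s})$ subsets of the sample. So (iii) and the sub-Gaussian maximal inequality give
\begin{equation}\label{eq:tail}
\E N(y-\Pi_Jy)^2\le C\ell^s2^{-J},\qquad \E\norm{\Pi_Jy}_n^2\le C\ell^{s-1}2^J .
\end{equation}
Using $y-\Pi_Jy$ as a competitor, with $2^J\asymp(u\ell)^{1/2}$, we obtain
\begin{equation}\label{eq:K}
\E K_u(y)\le C(u/\lambda)^{1/2}R^2,\qquad 1\le u\le\lambda .
\end{equation}

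\subsection{Proof of Theorem \ref{thm:signal}}
The bound on $h(z)$ follows from Lemma \ref{lem:maps}(i) and \eqref{eq:K}. By (M2) and \eqref{eq:sandwich} there is a constant $V_0\ge1$ with $|\ip fy|\le V_0N(y)$ for all $y$.

\emph{Total weight.} The absolute leaf values of a tree $t$ sum to at most $Cc(t)^{1/2}$. For Boulevard, $C_B\le\norm Y_n^2+1$. For GBT, $\norm{r_{b+1}}_n^2\le\norm{r_b}_n^2-\nu c(t_{b+1})$, so $\nu\sum_bc(t_b)\le\norm Y_n^2$. In both cases Cauchy--Schwarz bounds the total absolute weight of $\hat f_B$ by $O_p(\sqrt\lambda)$. This proves the last assertion.

\emph{Boulevard.} Let $F=\sqrt nf/\sigma_\epsilon$ and $V=\sqrt nV_0/\sigma_\epsilon$, and put $\tilde r=T(z+F)$ and $r=Tz$. The optimality conditions and \eqref{eq:mono} give
\[
\norm{\tilde r-r}_n^2+\lambda\big(N(\tilde r)-N(r)\big)^2\le\ip F{\tilde r-r}\le2VN(r)+V|N(\tilde r)-N(r)| .
\]
Hence $\norm{\tilde r-r}_n^2\le2VN(r)+V^2/(4\lambda)$. Here $N(r)=O_p(R/\sqrt\lambda)$. By (R1), $V^2/\lambda\le C\lambda^{1/2}\le CR^2\ell^{-3/2}$. Thus $\norm{\tilde r-r}_n^2=O_p(R^2\ell^{-3/4})$. On the sample $e=z-\sqrt nr_B/\sigma_\epsilon$, and Lemma \ref{lem:blv} completes this case.

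\emph{GBT, early phase.} We adapt the analysis of the pure greedy algorithm in \cite{dt}, working in the original units and letting the iteration continue indefinitely. Take $2^J\asymp\sqrt n$ and split the noise vector as $\Pi_J\epsilon+\epsilon'$. By \eqref{eq:tail},
\[
\norm{\Pi_J\epsilon}_n=O_p(n^{-1/4}\ell^{s/2}),\qquad \beta:=N(\epsilon')=O_p(n^{-3/4}\ell^{s/2}).
\]
Put $a_b=\norm{r_b-\epsilon'}_n^2$, $N_b=N(r_b)$ and $V_b=V_0+\nu\sum_{i<b}N_i$. Since $r_b-\epsilon'=f-\hat f_b+\Pi_J\epsilon$, \eqref{eq:sub} gives
\begin{align}
a_b&\le V_b(N_b+\beta)+\norm{\Pi_J\epsilon}_n\sqrt{a_b},\label{eq:dt1}\\
a_{b+1}&\le a_b-\nu N_b\big((2-\nu)N_b-2\beta\big).\label{eq:dt2}
\end{align}
Choose $p\in(1,2)$ with $(\frac12-\frac\delta4)(1+\frac2p)<1$. Then also $(\frac12-\frac\delta4)(1+\frac1p)<\frac34$. Let $b_0$ be the first $b$ with $a_b\le\bar a:=n^{-1/2+\delta/4}$. We work on an event of probability tending to one on which $a_0\le C$, $\norm{\Pi_J\epsilon}_n^2=o(\bar a)$ and $\beta=o(\bar a^{1+1/p})$.

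We claim that $a_bV_b^p\le a_0V_0^p$ for $b\le b_0$. Suppose this holds at some $b<b_0$. Then $a_b/V_b\ge ca_b^{1+1/p}\ge c\bar a^{1+1/p}$. By \eqref{eq:dt1}, $N_b\ge(1-o(1))a_b/V_b$ and $\beta=o(N_b)$, uniformly in $b$. So \eqref{eq:dt2} gives $a_{b+1}\le a_b(1-p\nu N_b/V_b)$ for large $n$. The claim at $b+1$ follows from $(1-px)(1+x)^p\le1$.

The same estimates give $a_{b+1}\le a_b-c\nu a_b^{2+2/p}$ for $b<b_0$. Thus $a_b^{-(1+2/p)}$ grows by at least $c\nu$ per step, and $\nu(b_0-1)\le C\bar a^{-(1+2/p)}\le Cn$. By (R2), $\nu b_0\le\lambda/\ell$ for large $n$, and
\[
n\|\hat f_{b_0}-f\|_n^2\le Cn^{1/2+\delta/4}=o(R^2/\ell).
\]

\emph{GBT, late phase.} Now multiply all residuals and trees by $\sqrt n/\sigma_\epsilon$, and let $\rho$ be the flow started at $z$. We have just shown that $\norm{r_{b_0}-z}_n^2=o_p(R^2/\ell)$. Also, by \eqref{eq:energy} and \eqref{eq:K},
\[
\norm{\rho(\nu b_0)-z}_n^2\le4K_{\lambda/\ell}(z)=O_p(R^2\ell^{-1/2}).
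\]
Let $\tilde\rho$ be the piecewise linear path with $\tilde\rho(\nu b)=r_b$. On $[\nu b,\nu(b+1)]$, \eqref{eq:mono} gives
\[
\tfrac d{du}\norm{\tilde\rho-\rho}_n^2\le2(u-\nu b)\ip{t_{b+1}+\rho'}{t_{b+1}}\le3\nu\big(N(r_b)^2+N(\rho)^2\big).
\]
By \eqref{eq:energy}, $\int_0^\lambda N(\rho)^2=O_p(R^2)$. For the discrete path, \eqref{eq:sub} and $\nu\le1/2$ give
\[
\norm{r_{b+1}-y}_n^2\le\norm{r_b-y}_n^2-\tfrac\nu2N(r_b)^2+\nu N(y)^2 .
\]
With $y$ the minimizer in $K_\lambda(z)$, this shows that $\nu\sum_{b_0\le b<B}N(r_b)^2=O_p(R^2)$. Integrating from $\nu b_0$ to $\lambda$ yields $\norm{r_B-Tz}_n^2=O_p(R^2\ell^{-1/2}+\nu R^2)$, as required. \qed

\subsection{Proof of Lemma \ref{lem:rep}}
Write $D=\dim\cH_J$. Then $D\le CR^2\ell^{1/5}$, and $D/n$ is polynomially small.

\emph{Gaussian coupling.} In a $P_n$-orthonormal basis of $\cH_J$, the vector $\Pi_Jz$ is $\zeta=\sum_i\epsilon_iq_i/\sigma_\epsilon$. Here $\sum_iq_iq_i^T=I_D$, and $|q_i|^2\le CD/n$ by Lemma \ref{lem:design}(ii). Let $\zeta'\sim N(0,I_D)$.

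For a nonempty closed set $E\subset\R^D$, we use the regularization of \cite{ll},
\[
F(x)=\sup_y\{\operatorname{dist}(y,E)^2-2|x-y|^2\}.
\]
It lies between $\operatorname{dist}(\cdot,E)^2$ and twice that function. The function $F+2|x|^2$ is convex. The function $F-2|x|^2$ is concave, because it is the supremum over $y$ of the jointly concave function $(\operatorname{dist}(y,E)^2-|y|^2)-|y-2x|^2$. So $\nabla F$ is $4$-Lipschitz.

Convolving $F$ with $N(0,\tau^2I_D)$ changes it by at most $2\tau^2D$ and bounds its third directional derivatives by $4/\tau$. Replace the $\epsilon_i$ by Gaussian variables one at a time. With $\tau=(D/n)^{1/6}$ this gives
\[
|\E F(\zeta)-\E F(\zeta')|\le C\tau^2D+\frac C\tau\sum_i|q_i|^3\le CD(D/n)^{1/3}.
\]
If $P(\zeta'\in E)\ge1/\ell$, Gaussian concentration gives $\E F(\zeta')\le C\log\ell$. Markov's inequality then shows that $P(\operatorname{dist}(\zeta,E)>R/\ell)\le1/\ell$ for large $n$. Thus for every closed $E$,
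\[
P(\zeta'\in E)\le P(\operatorname{dist}(\zeta,E)\le R/\ell)+1/\ell .
\]
By Strassen's theorem \cite{strassen} there is a coupling with $P(|\zeta-\zeta'|>R/\ell)\le1/\ell$. We obtain $Z$ by completing $\zeta'$ with independent Gaussian coordinates orthogonal to $\cH_J$.

\emph{Approximation on the sample.} Let $w=(I-\Pi_J)(z-Z)$, so that $\norm{z-Z-w}_n=O_p(R/\ell)$. By \eqref{eq:tail}, $\sqrt\lambda N(w)=O_p(R\ell^{-1/10})$. Since $K_\lambda(Z+w)\le2K_\lambda(Z)+2\lambda N(w)^2$, Lemma \ref{lem:maps}(iii) and the Lipschitz property give
\[
\norm{h(z)-h(Z)}_n^2=O_p(R^2\ell^{-1/10}).
\]
By Lemma \ref{lem:maps}(ii), and \eqref{eq:tail} applied to $h(Z)$,
\[
\norm{h(Z)-H}_n^2=\ip{h(Z)}{h(Z)-H}\le\sqrt{\lambda K_\lambda(Z)}\,N(h(Z)-H)=O_p(R^2\ell^{-1/10}).
\]
Together with Theorem \ref{thm:signal}, these bounds show that $\norm{e-H}_n=o_p(R_0)$.

\emph{New test points.} Let $J_1$ be the largest level allowed in Lemma \ref{lem:design}; then $J_1\ge J$ for large $n$. Replace each $1_A$ in $e$ by $\psi_A\in\cH_{J_1}$, and call the result $\bar e$. By Theorem \ref{thm:signal} and $\lambda\le n^{2-\delta}$,
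\[
\int|e-\bar e|\,d(\mu+P_n)=O_p\big(\sqrt{n\lambda}\,\ell^{s-1}n^{-1+\delta/5}\big)=o_p(\lambda^{1/4})=o_p(R_0).
\]
So $P_n\{|\bar e-H|>\eta R_0\}\xrightarrow{p}0$. The sets $\{|\psi|>\eta R_0\}$ with $\psi\in\cH_{J_1}$ form a class of VC dimension $O(\dim\cH_{J_1})=o(n/\ell)$. The Vapnik--Chervonenkis inequality therefore lets us replace $P_n$ by $\mu$. The last display then lets us replace $\bar e$ by $e$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}
\emph{Distant shapes.} Let $Z$ be the Gaussian vector, $Z'$ an independent copy, and $Z_v=vZ+\sqrt{1-v^2}Z'$. We use the covariance identity \cite{hps}
\begin{equation}\label{eq:cov}
\Cov\big(F_1(Z),F_2(Z)\big)=\int_0^1\E\big[\nabla F_1(Z)\cdot\nabla F_2(Z_v)\big]\,dv .
\end{equation}
Define $\Gamma_{\alpha\alpha'}\ge0$ by
\[
\Gamma_{\alpha\alpha'}^2=\int_0^1\E\big(\nabla h_\alpha(Z)\cdot\nabla h_{\alpha'}(Z_v)\big)^2\,dv .
\]
This array is symmetric. The Jacobian of $(h_\alpha)_\alpha$ has operator norm at most $\Lambda$, so $\sum_{\alpha'}\Gamma_{\alpha\alpha'}^2\le\Lambda^4$ for every $\alpha$.

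Put $\Gamma_{kk'}(x)=\Gamma_{\alpha(k,x)\alpha(k',x)}$. A box of shape $k$ is cut into $2^{a}$ equal parts by the boxes of shape $k'$, where $a=\sum_j\big((k_j')^+-k_j^+\big)^+$. Hence $\int\Gamma_{kk'}^2\,dx\le\Lambda^42^{-a}$. After exchanging $k$ and $k'$ if necessary, $a\ge(\norm{k-k'}_1-d)/2$. Therefore
\begin{equation}\label{eq:decay}
\int\Gamma_{kk'}(x)\,dx\le C2^{-\norm{k-k'}_1/4}.
\end{equation}
Let $g=\lceil C_0\log J\rceil$, with $C_0$ a large constant.

\emph{Nearby shapes.} Write $H=\sum_kH_k$ according to shape, and let $Q_{kk'}(x)=\E H_k(x)H_{k'}(x)$. Then $|Q_{kk'}|\le\Lambda^22^{(|k|+|k'|)/2}$ and $\sum_kQ_{kk}=\omega^2$.

For $k\ne k'$, let $j$ be the first coordinate in which they differ, and let $i=\max(k_j,k_j')\ge0$. As a function of $x_j$, $Q_{kk'}$ is a combination of Haar functions of level $i$. Indeed, one of its factors is such a function, and all the others are constant on dyadic intervals of length $2^{-i}$.

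Group the pairs with $0<\norm{k-k'}_1\le g$ according to $(j,i)$. Groups with the same $j$ and different $i$ are orthogonal in $L^2(dx)$. Because $s\ge2$, we have $\sum_{k:k_j=i}2^{|k|/2}\le CJ^{s-2}2^{J/2}$, so the sum over one group is bounded by $Cg^dJ^{s-2}2^J$. It follows that
\begin{equation}\label{eq:near}
\Big\|\sum_{0<\norm{k-k'}_1\le g}Q_{kk'}\Big\|_{L^2(dx)}\le Cg^dJ^{s-3/2}2^J=o(2^JJ^{s-5/4}).
\end{equation}

\emph{The characteristic function.} We now use the method of Stein and Tikhomirov \cite{tik}. Fix $x\in\mathcal G_J$ and let
\[
\xi_k=\frac{H_k(x)}{\omega(x)},\quad W=\sum_k\xi_k,\quad
A_k=\sum_{\norm{k'-k}_1\le g}\xi_{k'},\quad B_k=\sum_{\norm{k'-k}_1\le2g}\xi_{k'} .
\]
Each $\xi_k$ is centered, and its $L^3$ norm is at most $Cb\,2^{(|k|-J)/2}$ with $b=J^{5/8-s/2}\le1$. These bounds sum to at most $CJ^{s-1}b$.

Let $\varphi(u)=\E e^{iuW}$. Expand $e^{iuA_k}$ to first order. In the linear term replace $W-A_k$ by $W-B_k$, and then replace $\E e^{iu(W-B_k)}$ by $\varphi(u)$. This gives
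\begin{align*}
\E\,\xi_ke^{iuW}={}&iu\,\varphi(u)\,\E\,\xi_kA_k+\Cov\big(\xi_k,e^{iu(W-A_k)}\big)\\
&+iu\Cov\big(\xi_kA_k,e^{iu(W-B_k)}\big)+O\big(u^2g^{2d}b^3\,2^{(|k|-J)/2}\big).
\end{align*}
We sum over $k$ and treat the three kinds of terms in turn.
\begin{itemize}
\item The remainders sum to $O(u^2g^{2d}J^{s-1}b^3)=O(u^2g^{2d}J^{-1/8})$.
\item In each covariance, the shapes in the first argument are at distance greater than $g$ from those in the second. By \eqref{eq:cov}, the chain rule and Cauchy--Schwarz, these terms sum to at most
\[
C(1+u^2)J^{2s}\sum_{\norm{k-k'}_1>g}\Gamma_{kk'}(x).
\]
There are $O(J^s)$ shapes, so by \eqref{eq:decay} the integral of this bound over $x$ tends to zero if $C_0$ is large.
\item By \eqref{eq:near}, $\sum_k\E\,\xi_kA_k-1$ tends to zero in $L^1(\mathcal G_J)$.
\end{itemize}
Hence $|\varphi'(u)+u\varphi(u)|\le(1+u^2)\eta_J(x)$, where $\int_{\mathcal G_J}\eta_J\to0$. Solving this differential inequality gives
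\[
|\varphi(u)-e^{-u^2/2}|\le|u|(1+u^2)\eta_J(x).
\]
Esseen's smoothing inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:var}}
By Lemma \ref{lem:design}(ii), Lemma \ref{lem:maps}(i) and \eqref{eq:K}, $\int\omega^2dx=\E\int H^2dx\le CR^2$. We turn to the lower bound.

\emph{The residual field.} Let $\bar r=\Pi_JTZ=\Pi_JZ-H$, and define
\[
U(t)=\ip{\bar r}{1\{x_S\le t\}},\qquad t\in O .
\]
By (T3), \eqref{eq:sandwich}, \eqref{eq:tail}, \eqref{eq:K} and Lemma \ref{lem:maps}(i),
\begin{equation}\label{eq:U}
\E\sup_O U^2\le C\,\E N(\bar r)^2\le C\ell^s/\Omega .
\end{equation}
Given the covariates, $U$ lies in a fixed subspace $\mathcal V\subset L^2(O)$ of dimension at most $D=\dim\cH_J$.

\emph{A sparse family of shapes.} Take $2^{J_0}\asymp\Omega\ell^{-1/40}$ and $g=\lceil4s\log_2\ell\rceil$. Let $\mathcal K$ consist of the shapes that equal $-1$ off $S$ and, on $S$, have the form
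\[
\Big(gi_1,\dots,gi_{s-1},\,J_0-g\sum_ji_j\Big),\qquad 1\le i_j\le\frac{J_0}{sg}.
\]
They all have level $J_0$, and $|\mathcal K|\asymp(\ell/g)^{s-1}$. Their boxes, viewed in $[0,1]^S$, have sides at most $2^{-g}$. Let $\mathcal A$ be the set of indices with shape in $\mathcal K$ and box contained in $O$.

Let $\Sigma$ be the Gram matrix of the Haar basis of $\cH_J$ in $L^2(P_n)$. Its eigenvalues are at least $c_1/2$. The vector $\zeta=\Sigma^{-1/2}(\ip Z{\phi_\alpha})_\alpha$ is standard Gaussian. So the signs $\varepsilon_\alpha=\sgn\zeta_\alpha$ are independent and symmetric, and
\begin{equation}\label{eq:sign}
\E\,\varepsilon_\alpha\ip Z{\phi_\alpha}=\sqrt{2/\pi}\,(\Sigma^{1/2})_{\alpha\alpha}\ge c_*:=\sqrt{c_1/\pi}.
\end{equation}

Fix a smooth function $\theta$, compactly supported in $(0,1)^s$, that is close in $L^2$ to the tensor Haar function of shape $(0,\dots,0)$. Let $\theta_\alpha$ be its copy on the box of $\alpha$, multiplied by $2^{J_0/2}$. If $\theta$ is close enough, Bernstein's inequality shows that, with probability tending to one over the covariates,
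\begin{equation}\label{eq:theta}
\norm{\theta_\alpha-\phi_\alpha}_n\le c_*/3\qquad\text{for all }\alpha\in\mathcal A .
\end{equation}
Let $w=c_\theta(-1)^s\partial_1\cdots\partial_s\theta$, with $c_\theta>0$ chosen so that $|w|\le1$. Let $w_\alpha$ be its copy on the same box, with no change of amplitude. Then
\begin{equation}\label{eq:parts}
\int w_\alpha=0,\qquad \int Uw_\alpha=c_\theta2^{-3J_0/2}\ip{\bar r}{\theta_\alpha}.
\end{equation}

\emph{The Riesz product.} Put $m_\alpha=\E\,\varepsilon_\alpha\ip{\bar r}{\theta_\alpha}$ and $\kappa=J_0^{1-s/2}\le1$. Define
\[
F_k=\sum_{\alpha\in\mathcal A\text{ of shape }k}\sgn(m_\alpha)\,\varepsilon_\alpha w_\alpha,
\qquad
\Psi=\prod_{k\in\mathcal K}(1+\kappa F_k)=1+\kappa\sum_kF_k+\Psi_2 .
\]
Then $\Psi\ge0$. Let $L(t,t')$ count the shapes in $\mathcal K$ for which $t$ and $t'$ lie in the same box. By independence of the signs,
\[
|\E\Psi_2(t)\Psi_2(t')|\le e^{\kappa^2L(t,t')}\,1\{L(t,t')\ge2\}.
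\]
Suppose that $t_j$ and $t_j'$ share exactly $a_j$ leading binary digits, and put $u=\sum_ja_j-J_0$. A shape counted by $L$ satisfies $a_j-u\le k_j\le a_j$ for all $j\in S$. Thus $L\ge2$ forces $u\ge g$. In that case $L\le(2u/g)J_0^{s-2}$, so $e^{\kappa^2L}\le2^{u/2}$ for large $n$.

For fixed $t$, the set of $t'$ with a given $u$ has volume at most $(J_0+u+1)^{s-1}2^{-J_0-u}$. By Schur's test, the covariance operator of $\Psi_2$ has norm at most
\[
\sum_{u\ge g}(J_0+u+1)^{s-1}2^{-J_0-u/2}\le C\ell^{s-1}2^{-J_0-g/2}\le1/D
\]
for large $n$, since $D\le\ell^s2^{J_0}$. Consequently the projection of $\Psi_2$ onto $\mathcal V$ has expected squared norm at most one, and $\E(\int_O\Psi)^2\le4$.

Now integrate $\kappa\sum_kF_k=\Psi-1-\Psi_2$ against $U$ over $O$, and take expectations. The term with $\Psi$ is at most $\E[\sup_O|U|\int_O\Psi]$, by positivity. In the term with $\Psi_2$ we may project onto $\mathcal V$. By Cauchy--Schwarz, \eqref{eq:U} and \eqref{eq:parts},
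\[
\kappa\,2^{-3J_0/2}\sum_{\alpha\in\mathcal A}|m_\alpha|\le C(\ell^s/\Omega)^{1/2}.
\]
Since $\kappa|\mathcal K|\asymp\ell^{s/2}g^{1-s}$, this yields
\begin{equation}\label{eq:avg}
\frac1{|\mathcal K|2^{J_0}}\sum_{\alpha\in\mathcal A}|m_\alpha|\le Cg^{s-1}\ell^{-1/80}\longrightarrow0 .
\end{equation}

\emph{Most coefficients are fitted.} Call $\alpha\in\mathcal A$ good if $|m_\alpha|\le c_*/3$. Since $\bar r$ is odd and $1$-Lipschitz, \eqref{eq:theta} gives $\E|\ip{\bar r}{\theta_\alpha-\phi_\alpha}|\le c_*/3$. Combining this with \eqref{eq:sign}, every good $\alpha$ satisfies $\E\,\varepsilon_\alpha\ip H{\phi_\alpha}\ge c_*/3$.

Let $t_\alpha$ be the center of the box of $\alpha$, and $\mu_S$ the marginal density of $X_S$. The linear functional
\[
\psi\longmapsto\ip\psi{\phi_\alpha}-\mu_S(t_\alpha)\int\psi\phi_\alpha\,dx
\]
has norm $o(1)$ on $\cH_J$, uniformly in $\alpha\in\mathcal A$. To see this, first replace $P_n$ by $\mu$ using Lemma \ref{lem:design}(ii). Next replace $\mu(x)$ by $\mu(t_\alpha,x_{S^c})$ using uniform continuity. The resulting functional is zero, because each basis function either omits a coordinate of $S$ or depends on $x_S$ alone.

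Applied to $H$, this functional has second moment $o(1)$ by Gaussian concentration. Hence $\E h_\alpha^2\ge c$ for every good $\alpha$.

Since $O$ is open, all boxes $\alpha(k,x)$ with $k\in\mathcal K$ lie in $O$, except for a set of $x\in\cX$ of vanishing measure. By \eqref{eq:avg} and Markov's inequality, at least half of them are good, outside another set of vanishing measure. For the remaining $x$ and large $n$,
\[
\omega(x)^2\ge c|\mathcal K|2^{J_0}\ge cR^2\ell^{-1/40}g^{1-s}\ge R_0^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ci}}
Part (iii) restates Lemma \ref{lem:var}. Let $\mathcal G=\{x\in\cX:\omega(x)\ge R_0\}$, so that $\mu(\cX\setminus\mathcal G)\xrightarrow{p}0$.

By Lemmas \ref{lem:maps} and \ref{lem:design}(ii), $Z\mapsto H$ is odd and $C$-Lipschitz into $L^2(dx)$. Also $J\asymp\ell$ and $R_0^2\asymp2^JJ^{s-5/4}$. Theorem \ref{thm:clt} therefore applies on $\mathcal G$, given the covariates. By Lemma \ref{lem:rep} we may replace $H/\omega$ by $e/\omega$. The final rescaling in Boulevard adds $(\sqrt nf/\sigma_\epsilon+e)/\lambda$ to $e$, which is negligible because $\lambda\ge n^{2/3}$. Averaging over the covariates proves (i).

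For (ii) and the corollary, apply Lemma \ref{lem:rep} separately to the data and to each noise run. The noise runs satisfy the assumptions with $f=0$ and unit variance. This produces copies $H^{(0)},\dots,H^{(M)}$ of $H$ that are independent given the covariates. For a bounded Lipschitz function $F$ on $\R^{M+1}$, consider
\[
\int_{\mathcal G}F\Big(\frac{H^{(0)}(x)}{\omega(x)},\dots,\frac{H^{(M)}(x)}{\omega(x)}\Big)\,\mu(dx).
\]
By Theorem \ref{thm:clt}, its conditional mean converges in probability to $\mu(\cX)\int F\,dN(0,I_{M+1})$. It is a $(C/R_0)$-Lipschitz function of the underlying Gaussian vectors, so its conditional variance tends to zero.

It follows that the vector
\[
\frac{1}{\sigma_n(x)}\big(\hat f(x)-f(x),\ \sigma_\epsilon g_1(x),\dots,\sigma_\epsilon g_M(x)\big)
\]
converges to $N(0,I_{M+1})$ in both senses of the theorem. Its first coordinate gives (ii).

Finally, $\|\hat f-f\|_n=o_p(1)$ by Theorem \ref{thm:signal}, so $\hat\sigma\xrightarrow{p}\sigma_\epsilon$. The continuous mapping theorem gives Student's law with $M$ degrees of freedom for the studentized error, again in both senses. This proves the corollary. \qed

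\end{document}
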